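\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cS}{{\cal S}}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Consistency of discrete multi-colour random mosaics\\ by summing out nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{verse}
{\footnotesize
\noindent
We give a short proof that Van Lieshout's multi-colour polygonal fields on regular
linear tessellations are consistent. In terms of the colour differences across
segments, such a field is a product measure reweighted by one factor per node. The
factors outside a convex subdomain integrate to one, an extreme node at a time.
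Neither a particle system nor an approximation of the subdomain is needed. The
partition function and the dynamic representation are recovered as consequences.
}
\end{verse}

\section{Introduction}

The polygonal Markov fields of Arak and Surgailis \cite{ArakSurg89} are random
colourings of a convex planar domain with piecewise linear colour boundaries. For
suitable Hamiltonians they are consistent: restricting the field to a convex subdomain
gives the field defined directly on that subdomain. Schreiber and Van Lieshout
\cite{SchrLies10} found two-colour fields with this property whose edges lie on a fixed
family of lines. Van Lieshout \cite{Lies12} extended their model to any number of
colours and to vertices of degrees three and four. Its consistency is Theorem~1 of that
paper.

The existing proof has two stages. First, a system of particles that are born, turn,
split and collide is constructed, and its trajectories are shown to have the Gibbs law
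by sorting the edges according to the events that created them
\cite[Thm.~2]{Lies12}. For the second stage, \cite{Lies12} refers to
\cite[Thm.~5.1]{ArakSurg89} and \cite[Thm.~1]{SchrLies10}; see also
\cite[Thm.~2]{Schr08}. Stopping the particles at a fixed time gives consistency under
cutting off a half-plane. A general convex subdomain is reached by rotating the time
axis, cutting repeatedly and, where necessary, passing to a limit.

Here we work with the Gibbs weights directly. We take as variables the colour
differences modulo $k$ across the segments, and as reference measure one that makes them
independent. The density of the field is then a product of node factors that do not
depend on the domain. Each factor integrates to one over any two of its segments that
are not collinear, and an extreme node always has two such segments to itself.
Consistency follows by induction on the number of nodes. From outside we use only that
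a convex set is simply connected and that an open one can be separated from a point
outside it by a line.

The ingredients have precedents. On rectangular lattices, the use of conditions on a
$2\times2$ block to control the marginals of a field goes back to Pickard \cite{Pick80};
see also \cite{ChamIdieGous98,Gout89}. Summing out boundary variables by a local
identity is the decimation method for disorder solutions of spin models
\cite{JaekMail85}. The entries of our Table~\ref{T:node} occur, as transition
probabilities of the particle system, in the proof of \cite[Cor.~3]{Lies12}. Boyer et
al.\ \cite{Boyeetal21} relate line weights that obey Kirchhoff's law to a potential on
the faces. Salo \cite{Salo20} treats uniform measures on convex shapes in certain
subshifts by removing corners, and Schreiber \cite{Schr08} reveals continuum fields
along growing convex sets. Our contribution is the product representation of the fields
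of \cite{Lies12} and the resulting proof, in which no intermediate domains appear.

Section~\ref{S:model} recalls the model and states the theorem, and
Section~\ref{S:proof} contains the whole proof. In Section~\ref{S:dynamics} we deduce
the dynamic representation. Some remarks close the paper.

\section{Consistent polygonal fields}
\label{S:model}

The definitions in this section are those of \cite{Lies12}.

\begin{defn}
A {\rm regular linear tessellation} is a family $\cT$ of lines in $\R^2$, no three of
them concurrent, of which only finitely many meet any given bounded set.
\end{defn}

Fix $\cT$, an activity $\pi_l\in(0,1)$ for each $l\in\cT$, and a number $k\geq2$ of
colours. The point $n(l_1,l_2)$ where two lines cross is a \emph{node}. The nodes cut
the lines into open, possibly unbounded, \emph{segments}. For a bounded open convex set
$D$, let $\cN(D)$ be the set of nodes in $D$ and $\cS(D)$ the set of segments that meet
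$D$. Both are finite. As in \cite{Lies12}, the domains of our fields are bounded open
convex sets whose boundary contains no node and meets each line of $\cT$ in two points
or not at all.

The lines divide $D$ into cells. A \emph{coloured polygonal configuration} $\hat\gamma$
is an assignment of colours to these cells. Call a segment in $\cS(D)$ \emph{active} if
the cells on its two sides differ in colour. The active segments form a graph $\gamma$.
A node cannot have exactly one active segment, so each node in $D$ is of one of five
types. It is \emph{vacant} if it has no active segment, \emph{straight} if it has
exactly two and they are collinear, and a \emph{V-vertex} if it has exactly two and they
are not. With three or four it is a \emph{T-vertex} or an \emph{X-vertex}. Write $N_V$,
$N_T$, $N_X$ for the numbers of vertices of each kind.

A \emph{primary edge} is a maximal run of consecutive active segments along a line.
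Cutting the primary edges at the T- and X-vertices gives the \emph{edges}, which are
taken to be open. These two families are denoted by $E^*(\gamma)$ and $E(\gamma)$, and
$l[e]$ is the line that carries $e$.

\begin{defn}
\label{D:field}
Put $q=k-1$, let $\alpha_V\in[0,1]$, and define
\begin{equation}
\label{E:parameters}
\alpha_X=1-\alpha_V,\qquad
\alpha_T=\frac12\Big(1-\frac{k-2}{q}\,\alpha_X\Big),\qquad
\epsilon=\frac{\alpha_V+(k-2)\alpha_T}{q}.
\end{equation}
Consider the Hamiltonian
\begin{align*}
\Phi_D(\hat\gamma)={}&-N_V\log\alpha_V-N_T\log(q\alpha_T)-N_X\log(q\alpha_X)
 +|E(\gamma)|\log q\\
&-\sum_{e\in E(\gamma)}\sum_{l\nsim e}\log(1-\epsilon\pi_l)
 +\sum_{n(l_1,l_2)\in\gamma}\log\Big(1-\frac{\alpha_V}{q}\pi_{l_1}\pi_{l_2}\Big),
\end{align*}
where $l\nsim e$ ranges over the lines of $\cT$ that cross $e$, the last sum is over the
non-vacant nodes in $D$, and $0\times\infty=0$. The {\rm polygonal field}
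$\hat{\cal A}_{\Phi_D}$ takes the value $\hat\gamma$ with probability
$W_D(\hat\gamma)/{\cal Z}_D$, where
\[
W_D(\hat\gamma)=\exp(-\Phi_D(\hat\gamma))\prod_{e\in E^*(\gamma)}\pi_{l[e]},
\qquad {\cal Z}_D=\sum_{\hat\gamma}W_D(\hat\gamma).
\]
\end{defn}

\begin{thm}[{\cite[Thm.~1]{Lies12}}]
\label{T:consistency}
For bounded open convex domains $D'\subseteq D$, the restriction
$\hat{\cal A}_{\Phi_D}\cap D'$ has the same law as $\hat{\cal A}_{\Phi_{D'}}$.
\end{thm}

\section{Product representation of consistent polygonal fields}
\label{S:proof}

Identify the colours with $\Z_k$ and choose a positive side for each line. The
\emph{jump} $\eta_s\in\Z_k$ across a segment $s$ is the colour on its positive side
minus that on its negative side. Thus $s$ is active when $\eta_s\neq0$. Call an
arbitrary family of jumps \emph{balanced} at a node if their signed sum along a small
circle around that node is zero.

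Fix a point $o\in D$ on no line of $\cT$, and let $c$ be its colour. The colourings of
$D$ correspond one-to-one to the pairs $(c,\eta)\in\Z_k\times\Z_k^{\cS(D)}$ that are
balanced at every node in $D$. Indeed, the colour at any point is $c$ plus the signed
sum of the jumps along a path from $o$ in $D\setminus\cN(D)$. Conversely, for balanced
$\eta$ this sum does not depend on the path, because $D$ is simply connected and so
every closed path decomposes into loops around single nodes.

Put $t_l=\pi_l/q$. As reference measure, with expectation $\EE$, let the jumps be
independent, a segment $s\subseteq l$ having the law
\[
\mu_s(0)=\frac1{1+\pi_l},\qquad \mu_s(j)=\frac{t_l}{1+\pi_l}\quad(j\neq0).
\]
At a node $n=n(l_1,l_2)$ abbreviate $\pi_i=\pi_{l_i}$ and $t_i=t_{l_i}$. Let $\chi_i$ be
the indicator that both segments of $l_i$ at $n$ are active. Set $\omega_n=0$ if $\eta$
is not balanced at $n$, and otherwise
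\[
\omega_n=\left\{\begin{array}{ll}
1-\alpha_V\pi_1\pi_2/q & \mbox{if $n$ is vacant},\\
1-\epsilon\pi_2,\ \ 1-\epsilon\pi_1 & \mbox{if $n$ is straight along $l_1$, $l_2$ respectively},\\
\alpha_V,\ \ \alpha_T,\ \ \alpha_X/q & \mbox{if $n$ is a V-, T-, X-vertex respectively}.
\end{array}\right.
\]
The \emph{node factor}
\[
R_n(\eta)=\omega_n\prod_{i=1}^2(1+\pi_i)\,t_i^{-\chi_i}
\]
depends on the four jumps at $n$ only, and not on the domain.

\begin{lem}
\label{L:product}
For the colouring $\hat\gamma$ encoded by $(c,\eta)$,
\[
W_D(\hat\gamma)=\frac{B_D}{A_D}\prod_{s\in\cS(D)}\mu_s(\eta_s)\prod_{n\in\cN(D)}R_n(\eta),
\]
where $A_D=\prod_{n\in\cN(D)}(1-\alpha_V\pi_1\pi_2/q)$ and
$B_D=\prod_{l\cap D\neq\emptyset}(1+\pi_l)$. The right-hand side vanishes for pairs that
encode no colouring.
\end{lem}

\begin{proof}
A T-vertex cuts one primary edge and an X-vertex cuts two, so
$|E(\gamma)|=|E^*(\gamma)|+N_T+2N_X$. The pairs $l\nsim e$ correspond to the straight
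nodes. Hence Definition~\ref{D:field} reads
\[
A_D\,W_D(\hat\gamma)=\prod_{n\in\cN(D)}\omega_n\prod_{e\in E^*(\gamma)}t_{l[e]}.
\]
Now expand $\prod\mu_s\prod R_n$. A primary edge has one more segment than it has
interior nodes, so the powers of $t_l$ leave one factor for each primary edge on $l$.
Likewise, a line that meets $D$ has one more segment in $\cS(D)$ than it has nodes in
$D$, so the powers of $1+\pi_l$ leave $1/B_D$. This proves the formula. An unbalanced
node has $R_n=0$, which gives the last claim.
\end{proof}

The relations (\ref{E:parameters}) enter the proof through the next lemma only.

\begin{lem}
\label{L:node}
Let $b_1\subseteq l_1$ and $b_2\subseteq l_2$ be segments at $n=n(l_1,l_2)$, and let
$a_1\subseteq l_1$, $a_2\subseteq l_2$ be the other two. Whatever the values of
$\eta_{a_1}$ and $\eta_{a_2}$,
\begin{equation}
\label{E:node}
\sum_{\eta_{b_1},\,\eta_{b_2}}\mu_{b_1}(\eta_{b_1})\,\mu_{b_2}(\eta_{b_2})\,R_n(\eta)=1.
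\end{equation}
\end{lem}

\begin{proof}
The summand equals $\omega_n$, multiplied by $t_i$ for each $i$ such that $b_i$ is
active and $a_i$ is not. Give the quadrant between $a_1$ and $a_2$ any colour $u$. The
given jumps then fix the colour $v$ across $a_1$ and the colour $w$ across $a_2$. The
balanced choices of $(\eta_{b_1},\eta_{b_2})$ correspond to the $k$ colours $x$ of the
fourth quadrant, with $b_1$ active when $x\neq w$ and $b_2$ active when $x\neq v$.
Up to exchanging $l_1$ and $l_2$, Table~\ref{T:node} lists all cases. Its first block
sums to one because $t_i=\pi_i/q$. The other three do so by the definitions of
$\epsilon$, $\alpha_X$ and $\alpha_T$, in that order.
\end{proof}

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|l|c|l|}
\hline
given colours & fourth colour & type of $n$ & choices of $x$ & summand\\
\hline
$u=v=w$ & $x=u$ & vacant & $1$ & $1-\alpha_V\pi_1\pi_2/q$\\
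        & other & V & $q$ & $\alpha_Vt_1t_2$\\
\hline
$u=w\neq v$ & $x=v$ & straight & $1$ & $1-\epsilon\pi_2$\\
        & $x=u$ & V & $1$ & $\alpha_Vt_2$\\
        & other & T & $k-2$ & $\alpha_Tt_2$\\
\hline
$u\neq v=w$ & $x=v$ & V & $1$ & $\alpha_V$\\
        & other & X & $q$ & $\alpha_X/q$\\
\hline
all distinct & $x\in\{v,w\}$ & T & $2$ & $\alpha_T$\\
        & other & X & $k-2$ & $\alpha_X/q$\\
\hline
\end{tabular}
\end{center}
\caption{The terms of (\ref{E:node}).}
\label{T:node}
\end{table}

\begin{lem}
\label{L:peel}
Let $C$ be a bounded open convex set, possibly empty, and $M$ a finite set of nodes
outside $C$. Then
\[
\EE\Big[\prod_{n\in M}R_n\ \Big|\ \eta_s,\ s\in\cS(C)\Big]=1.
\]
\end{lem}

\begin{proof}
We use induction on $|M|$, the case $M=\emptyset$ being trivial. Pick a node of $M$. By
convexity, there are coordinates $(y_1,y_2)$ with this node as origin in which
$C\subseteq\{y_1<0\}$. Let $n$ be the lexicographically largest node of $M$. On each of
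the two lines through $n$, take the segment that leaves $n$ in the lexicographically
increasing direction. These segments $b_1$, $b_2$ lie in $\{y_1\geq0\}$, so they miss
$C$. By the maximality of $n$, they end in no other node of $M$. Thus $\eta_{b_1}$ and
$\eta_{b_2}$ occur neither in the conditioning nor in any factor but $R_n$. By
Lemma~\ref{L:node}, integrating over them removes $R_n$ from the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:consistency}]
Choose $o$ in $D'$. Restricting a colouring to $D'$ then amounts to keeping $c$ and the
jumps on $\cS(D')$. Sum the formula of Lemma~\ref{L:product} over the jumps on
$\cS(D)\setminus\cS(D')$. Since $D'$ is open, the four segments at a node in $D'$ belong
to $\cS(D')$, so the sum is a constant multiple of
\[
\prod_{s\in\cS(D')}\mu_s(\eta_s)\prod_{n\in\cN(D')}R_n(\eta)\ \times\
\EE\Big[\prod_{n\in\cN(D)\setminus\cN(D')}R_n\ \Big|\ \eta_s,\ s\in\cS(D')\Big].
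\]
The expectation is one by Lemma~\ref{L:peel}. What remains is proportional to $W_{D'}$
by Lemma~\ref{L:product}. The two laws are therefore proportional, and hence equal.
\end{proof}

Taking $C=\emptyset$ and $M=\cN(D)$ in Lemma~\ref{L:peel} identifies the normalising
constant, as in \cite[Cor.~1]{Lies12}.

\begin{cor}
The partition function is ${\cal Z}_D=kB_D/A_D$, and
\begin{equation}
\label{E:law}
\PP\big(\hat{\cal A}_{\Phi_D}=(c,\eta)\big)
=\frac1k\prod_{s\in\cS(D)}\mu_s(\eta_s)\prod_{n\in\cN(D)}R_n(\eta).
\end{equation}
\end{cor}

\section{Recovering the dynamic representation}
\label{S:dynamics}

The particle system played no part above, but its law can be read off from
(\ref{E:law}). Let time run from left to right, with axes chosen so that no line of
$\cT$ and no straight piece of $\partial D$ is vertical. The cell at the left-most point
of $\overline D$ receives a uniform colour; if two cells meet there, take the lower one.
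Where a line $l$ enters $D$, a particle starts along it with probability
$\pi_l/(1+\pi_l)$. Particles move along the lines and vanish on leaving $D$. At a node
$n(l_1,l_2)$, the rules of \cite[Section~3]{Lies12} are these.
\begin{itemize}
\item If no particle arrives, then with probability $\alpha_V\pi_1\pi_2/q$ one is born
on each line.
\item If one arrives, say along $l_1$, it goes straight on, turns onto $l_2$, or splits
into one particle on each line. The respective probabilities are $1-\epsilon\pi_2$,
$\alpha_V\pi_2/q$ and $(k-2)\alpha_T\pi_2/q$.
\item If two arrive and the colours above and below the node agree, both die with
probability $\alpha_V$, and both go on otherwise.
\item If two arrive and these colours differ, each is the sole survivor with probability
$\alpha_T$, and both go on otherwise.
\end{itemize}
A new region opens when a particle starts on $\partial D$ or two particles leave a node.
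Its colour is uniform among those that differ from the colours across its initial sides.
All random choices are made independently. Call the resulting colouring
$\hat{\cal D}_D$.

\begin{thm}[{\cite[Thm.~2]{Lies12}}]
The colouring $\hat{\cal D}_D$ has the same law as $\hat{\cal A}_{\Phi_D}$.
\end{thm}

\begin{proof}
Take $o$ in the initial cell, so that $c$ is uniform. Given the past, the jump on the
first segment $s$ of a line in $D$ has law $\mu_s$. At a node $n$, let $a_1,a_2$ be the
incoming and $b_1,b_2$ the outgoing segments. The four rules say that the colour $x$ to
the right of $n$ is drawn from the four blocks of Table~\ref{T:node}. So, given the past,
the outgoing jumps have probability
$\mu_{b_1}(\eta_{b_1})\mu_{b_2}(\eta_{b_2})R_n(\eta)$. Every segment in $\cS(D)$ either
is the first on its line or leaves exactly one node in $D$. Multiplying the conditional
probabilities in chronological order gives (\ref{E:law}).
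\end{proof}

\section{Summary and discussion}

We have proved consistency for all regular linear tessellations, all activities
$\pi_l\in(0,1)$, all $k\geq2$ and all $\alpha_V\in[0,1]$. The algebra lies in one
identity at a single node, and the geometry in the choice of an extreme node. Because
Lemma~\ref{L:peel} concerns arbitrary finite sets of nodes, the nodes that remain during
the induction need not be those of a convex domain. This is why no intermediate domains
or boundary events have to be followed, and ties in the order need no separate treatment.

As Lemma~\ref{L:node} is applied to one node at a time, (\ref{E:law}) still defines a
consistent family when $\alpha_V$ varies from node to node, with $\alpha_X$, $\alpha_T$
and $\epsilon$ given at each node by (\ref{E:parameters}). The argument is discrete, and
we make no claim about the continuum fields of \cite{ArakSurg89}.

\end{document}
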